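# The Birthday Bound: The Limits of Multiple Grids for High-Resolution Block Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-grid formats round each group of $g$ values to one of $k$ scalar grids with $n$ levels. Recent work shows that two grids can beat one, and proposes programmable lookup tables as an alternative to vector quantizers. We determine how far this approach can go at high resolution when all scale and selector bits count toward the rate. Our results hold for i.i.d. sources with a regular density, including the Normal and Student-$t_\nu$ ($\nu>2$) laws.

As $n\to\infty$, the smallest ratio of mean squared error to the Shannon lower bound, over all group sizes and all grid families, is $1+(1+o(1))\sqrt{2\ln n/n}$. Attaining it requires $g\sim\sqrt{(n\ln n)/2}$, and the threshold on metadata is $\frac32\log_2\ln n$ bits per value. For fixed $g\le n$ and $k\to\infty$, the best $k$ grids are asymptotically equivalent to an optimal vector quantizer with $k\,n(n-1)\cdots(n-g+1)$ codewords. For 4-bit grids and Normal data, this limit is between 1.94 and 1.99 times the Shannon bound at the best group size.

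## 1 Introduction

Microscaled formats for large language models store a short code for each value and some metadata for each group. Usually, the metadata is a scale. Egiazarian et al. [1] let it also select a grid, and formalize this as the *power-of-two-grids* (PO2) problem. On Normal data with groups of 16, their best pair lowers the mean squared error (MSE) of the best single grid by about 15%. They also prove that, for bounded data, the advantage of a pair disappears as groups grow. They conclude by arguing for configurable lookup tables in hardware, in preference to stronger formats such as QTIP [2].

This raises the question of how much lookup tables give up. A designer may use more grids, learn all their levels, and change the group size or the scale rule. Since a quantized scale is itself a choice among rescaled grids, each such design is a family of $k$ grids with $n$ levels, applied to groups of size $g$. It therefore competes with unrestricted quantizers having $kn^g$ codewords.

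In this paper, we optimize over this whole class. Two effects determine the answer. Small groups are inefficient, as they are for any vector quantizer. Large groups suffer from the birthday paradox: all positions read the same table, so many codewords repeat a level, whereas continuous data has no ties.

**Contributions.** For regular i.i.d. sources (Section 3.1), we prove the following.

1. As $n\to\infty$, every format exceeds the Shannon lower bound by a factor of at least $1+(1-o(1))\sqrt{2\ln n/n}$, whatever $g$ and $k$ are.
2. A random grid family attains this bound, including the constant. For comparison, a single grid loses a factor tending to $2.72$ on Normal data.
3. Attaining the bound forces $g\sim\sqrt{(n\ln n)/2}$. For $b$-bit codes, it requires $\frac32\log_2 b-O(1)$ metadata bits per value, and $\frac32\log_2 b+\omega(1)$ suffice.
4. For every fixed $g\le n$, we find the exact asymptotic risk as $k\to\infty$. Codewords with a repeated level are wasted, and nothing else is lost.

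## 2 Related Work

**Multi-grid formats.** IF4 [3] selects between INT4 and FP4, LO-BCQ [4] among learned codebooks, and Four Over Six [5] between two scales. MXpand [6] draws its grids from FP6 and reports further gains from four grids. The theory in [1] compares two grids with the best single grid. Our benchmark is the best possible use of the same number of bits. We know of no earlier matching bounds for this class of formats.

**Vector quantization.** Zador's theorem [7, 8] gives the high-resolution error of unrestricted quantizers. Their overhead of order $(\ln g)/g$ in dimension $g$ is classical [7, 9], as are the sphere-covering and random-coding arguments that we adapt. The new part of our analysis is the additional cost of sharing one table across a group.

**Two-stage and permutation codes.** Chou, Effros and Gray [10] study per-block codebook selection as a way to adapt to an unknown source. Here the source is known. Closest to our Theorem 2, Nguyen, Varshney and Goyal [11] reduce unions of permutation codes to vector quantization of order statistics. Together with Zador's theorem, this essentially gives our case $g=n$. When $1<g<n$, the codewords of one grid constrain each other, and we use covering designs in the sense of Rödl [12, 13].

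## 3 The Limits of Multiple Grids

### 3.1 Problem Setup

A block $X=(X_1,\dots,X_g)$ has i.i.d. coordinates with density $f$ and differential entropy $h$. We call the source *regular* if

- $f>0$ everywhere and $F:=\sup f<\infty$;
- $\mathbb E|X_1|^{2+2\eta}<\infty$ for some $\eta>0$;
- $\sqrt{1+\ln(F/f)}$ is Lipschitz.

Normal, Laplace and Student-$t_\nu$ sources with $\nu>2$ are regular.

A *grid* is a nonempty set $B\subset\mathbb R$ of at most $n$ levels. Define its loss, and the best $k$-grid risk, by

$$
\psi_B(a):=\min_{b\in B}(a-b)^2,\qquad L_B(x):=\frac1g\sum_{i=1}^g\psi_B(x_i),\qquad R^\star_{n,g,k}:=\inf_{B_1,\dots,B_k}\mathbb E\min_j L_{B_j}(X).
$$

The index $j$ represents all metadata. Thus NVFP4, IF4, and the formats of [1] with one scale byte have $(n,g,k)=(16,16,256)$. Every rule for choosing the scale and grid has risk at least $R^\star_{n,g,k}$.

The metadata costs $r:=(\ln k)/g$ nats per value. At total rate $\ln n+r$, the Shannon lower bound on the MSE is $\sigma^2$, where

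$$
\sigma:=c_0\,(kn^g)^{-1/g}=\frac{c_0e^{-r}}{n},\qquad c_0:=\frac{e^h}{\sqrt{2\pi e}}.
$$

For Normal data, $\sigma^2$ is exactly the distortion–rate function. We study the *gap*

$$
\Delta:=\ln\big(R^\star_{n,g,k}/\sigma^2\big)\ge0 .
$$

### 3.2 Theoretical Analysis

Our first result determines the smallest gap. Complete proofs are in Appendix B.

**Theorem 1 (Birthday bound).** *Fix a regular source. Let $n\to\infty$, with $g$ and $k$ depending arbitrarily on $n$, and set*

$$
\varepsilon_n:=\sqrt{\frac{2\ln n}{n}},\qquad g_n:=\sqrt{\frac{n\ln n}{2}}.
$$

*(a) We always have $\Delta\ge(1-o(1))\,\varepsilon_n$.*

*(b) If $n^{1/3}\le g\le n^{2/3}$ and $r-\frac32\ln\ln n\to\infty$, then*

$$
\Delta=(1+o(1))\Big(\frac{\ln g}{g}+\frac gn\Big).
$$

*In particular, $\Delta\sim\varepsilon_n$ if in addition $g\sim g_n$.*

*(c) If $\Delta\sim\varepsilon_n$, then $g\sim g_n$ and $r\ge\frac32\ln\ln n-O(1)$.*

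**Proof sketch.** Write $(n)_g=n(n-1)\cdots(n-g+1)$. Only a fraction $(n)_g/n^g\approx e^{-g^2/2n}$ of the codewords have distinct levels. Discarding the others multiplies the MSE by about $e^{g/n}$, on top of the usual factor $e^{(\ln g)/g}$. At finite $k$, the other codewords are not entirely useless, so we use a sphere-covering argument that discounts blocks with nearly equal coordinates.

The metadata threshold has a different cause. An efficient grid keeps most levels at distance at least of order $\sigma\sqrt{\ln n}$ from their neighbors. Two data values that are closer than this pay a squared error of order $\sigma^2\ln n$. This affects a fraction of order $g\sigma\sqrt{\ln n}$ of the values, for a relative cost of order $\gamma g/n$, where

$$
\gamma:=e^{-r}(\ln n)^{3/2}.
$$

**Fixed bit-widths.** For fixed $n$ and $g$, the birthday count becomes exact as $k$ grows. Let $D_g(M)$ be the least per-coordinate MSE of any $M$-point codebook in $\mathbb R^g$. Zador's theorem [8, Theorem 6.2] states that, for a density $p$ on $\mathbb R^g$ with a finite moment of order greater than two, this optimum is

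$$
(1+o(1))\,G_g\,\|p\|_{g/(g+2)}\,M^{-2/g}\qquad(M\to\infty),
$$

where $G_g$ depends only on $g$.

**Theorem 2 (The exact value of a grid).** *Fix a regular source and integers $1\le g\le n$. As $k\to\infty$,*

$$
R^\star_{n,g,k}\sim D_g\big(k\,(n)_g\big)\sim G_g\Big(\int f^{g/(g+2)}\Big)^{g+2}\big(k\,(n)_g\big)^{-2/g}.
$$

*If instead $g>n$, the risk is bounded away from zero, uniformly in $k$.*

**Proof sketch.** Codewords with a repeated level lie on finitely many fixed hyperplanes, which gives the lower bound. For the upper bound, we build a nearly optimal vector quantizer whose codewords can be grouped into grids with almost no overlap.

**Case study: 4-bit grids.** For $n=16$ and Normal data, Theorem 2 gives

$$
\lim_{k\to\infty}\frac{R^\star_{16,g,k}}{\sigma^2}=2\pi G_g\Big(1+\frac2g\Big)^{(g+2)/2}\cdot\Big(\frac{16^g}{(16)_g}\Big)^{2/g}\qquad(g\le16).
$$

The sphere bound $G_g\ge\Gamma(1+g/2)^{2/g}/((g+2)\pi)$ [7] yields the following values, rounded down.

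| $g$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Lower bound on the limit | 2.72 | 2.13 | 1.97 | 1.94 | 1.97 | 2.04 | 2.15 | 2.29 | 2.46 |

For $10\le g\le16$, the last factor alone exceeds 2, and the rest is at least 1 by the Shannon bound. For $g>16$ the limit is infinite. In the other direction, the $D_4$ lattice gives $G_4\le 13/(120\sqrt2)$ [14], so the limit at $g=4$ is below 1.99.

**Corollary 3.** *For Normal data, $\ 1.94\le\min_g\lim_{k\to\infty}R^\star_{16,g,k}/\sigma^2\le1.99$.*

## 4 Proposed Grid Families

### 4.1 Separated Random Grids

Theorem 1(b) calls for a random grid whose levels are never very close, yet behave independently at larger distances. We obtain both properties by jittering a fine lattice with a moving average, and then subsampling it.

> **Sampling a Separated Grid**
>
> **Parameters:** $t=64\sigma\sqrt{\ln n}$ and $\mu=1/(Ft)$. For $j\in\mathbb Z$, cell $j$ is $[jt,(j+1)t)$, and $\pi_j$ is its probability under $f$. Let $\Psi$ be the distribution function of a sum of three independent uniforms on $[0,1]$.
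>
> 1. Draw i.i.d. uniforms $U_j$ on $[0,1]$. The *candidate* of cell $j$ is $t\big(j+\Psi(U_j+U_{j+1}+U_{j+2})\big)$.
> 2. Independently, mark each cell $j$ with probability $\mu\pi_j\le1$.
> 3. If more than $n$ cells are marked, keep a uniformly random $n$ of them. Otherwise, keep all marked cells.
> 4. Output the candidates of the kept cells, or $\{0\}$ if there are none.

Half of the family consists of independent samples of this grid. The other half is a coarse fallback for rare blocks (Lemma 4).

### 4.2 Grids from Covering Designs

For Theorem 2, we cut the line into short intervals, and place a nearly optimal codebook in each product of $g$ distinct intervals. All coordinates come from a common finite set of sites, so each codeword is a $g$-element set of sites. A fully useful grid is then an $n$-element set *all* of whose $g$-subsets are codewords. Random cyclic shifts of the local codebooks make such sets plentiful and evenly distributed. A hypergraph covering theorem then selects a family of them with almost no overlap.

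## 5 Discussion and Conclusions

For the sources considered here, scalar lookup tables can approach the Shannon bound, but the gap closes only as $\Theta(\sqrt b\,2^{-b/2})$ in the bit-width $b$. Unlike a vector quantizer, a multi-grid format has a best group size, slightly above the square root of the table size. Neither a better learning algorithm nor a better scale rule can remove the term $g/n$, because it comes from all positions reading one table. For Normal data, a fixed Hadamard rotation cannot remove it either, since the rotation preserves the distribution.

Theorem 1(c) shows that a bounded metadata rate, such as half a bit per value, cannot attain the optimum. Finding the best gap under that constraint remains open.

## A Limitations

Theorem 1 is asymptotic in $n$, and Theorem 2 is asymptotic in $k$. Neither determines the optimum at $(16,16,256)$, and the limits in the case study are not lower bounds at finite $k$. Our constructions use far more grids than current formats, and we make no claim about encoding speed. The model assumes i.i.d. data and fixed-length codes. It charges for the scale, whereas the theory in [1] uses an exact absmax scale.

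## B Complete Proofs

### B.1 Preliminaries

Constants $c,C>0$ depend only on the source and may change between occurrences. Write $|x|$ for the Euclidean norm, $\|x\|:=|x|/\sqrt g$, and $f_g(x):=\prod_i f(x_i)$.

**Typical blocks.** By Cauchy–Schwarz, $\int\sqrt f<\infty$. Hence $-\ln f(X_1)$, which is bounded below, has a finite moment generating function near zero. By Chernoff's bound, the set

$$
T:=\{x:f_g(x)\ge e^{-g(h+1)}\}
$$

satisfies $\mathbb P(X\notin T)\le e^{-cg}$.

Let $\Phi(x):=\big(\sum_i(1+\ln(F/f(x_i)))\big)^{1/2}$. By regularity, $\Phi$ is Lipschitz for $|\cdot|$ with a constant independent of $g$. Also $\Phi\le C\sqrt g$ on $T$. Factoring $\Phi(x')^2-\Phi(x)^2$ gives

$$
|\ln f_g(x')-\ln f_g(x)|\le Cg\|x'-x\|\qquad(x\in T,\ \|x'-x\|\le1).\tag{1}
$$

**The ideal radius.** The ball $\{\|x\|\le\rho\}$ has volume $v_g\rho^g$, where $v_g=\Theta\big((2\pi e)^{g/2}/\sqrt g\big)$ by Stirling's formula. For a codebook size $M$, put $\sigma=c_0M^{-1/g}$ and

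$$
s(x):=\big(Mv_gf_g(x)\big)^{-1/g}.
$$

Then $s(x)^2=\sigma^2e^{-2h}f_g(x)^{-2/g}e^{(\ln g+O(1))/g}$. Expanding the moment generating function gives $\mathbb Ef_g(X)^{-2/g}=e^{2h+O(1/g)}$. Therefore, for large $g$, we have $s\le2.8\,\sigma$ on $T$, and

$$
\mathbb E\ln s(X)^2\ \text{ and }\ \ln\mathbb Es(X)^2\ \text{ both equal }\ \ln\sigma^2+\frac{\ln g+O(1)}g.\tag{2}
$$

For grid families we take $M=kn^g$.

**Random directions.** Let $\theta$ be uniform on $\{\|\theta\|=1\}$. A standard Normal vector is $Z=\|Z\|\theta$, with independent factors and $\mathbb E\|Z\|^2=1$. For an orthogonal projection $\Pi$ of rank $\ell$, Jensen's inequality gives

$$
\mathbb Ee^{|\Pi\theta|^2/4}\le\mathbb Ee^{|\Pi Z|^2/4}=2^{\ell/2}.\tag{3}
$$

The following is a standard companding bound, in the spirit of Pierce's lemma [8, Section 6].

**Lemma 4 (Fallback).** *Let $g\le n$ and $\Lambda(x):=\frac1g\sum_i(1+|x_i|)^{2+\eta}$. For every real $K\ge1$, there is a family of at most $K$ grids with $\min_BL_B(x)\le CK^{-2/g}\Lambda(x)$ for all $x$.*

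*Proof.* Let $m=\lfloor(K^{1/g}+1)/2\rfloor\ge K^{1/g}/3$ and $\phi(a)=1-(1+a)^{-\eta/2}$ for $a\ge0$. Put $V=\{\pm\phi^{-1}(j/m):0\le j<m\}$. If $a\ge0$ and $b$ is the largest element of $V$ with $b\le a$, concavity gives $\phi'(a)(a-b)\le1/m$. Thus $\psi_V(a)\le Cm^{-2}(1+|a|)^{2+\eta}$ for all real $a$. Use one grid $\{y_1,\dots,y_g\}$ for each $y\in V^g$. There are at most $(2m-1)^g\le K$ of them. ∎

### B.2 Lower Bounds

**Lemma 5 (Weighted sphere covering).** *Let $g$ be sufficiently large and $\sigma=c_0M^{-1/g}$ sufficiently small, in terms of the source only. Take $y_1,\dots,y_M\in\mathbb R^g$ and a measurable $w:\mathbb R^g\to(0,1]$. Suppose that functions $W_a$ and a number $\beta\in[0,g/4]$ satisfy*

$$
w(y_a+\rho\theta)\le W_a(\theta)\quad(0\le\rho\le4\sigma,\ \|\theta\|=1),\qquad\frac1M\sum_a\mathbb E_\theta W_a(\theta)\le e^{-\beta}.
$$

*Then $d(x):=\min_a\|x-y_a\|$ satisfies*

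$$
\ln\frac{\mathbb Ed(X)^2}{\sigma^2}\ge\frac{\ln g+2\beta+4\,\mathbb E\ln w(X)-C}{g}.
$$

*Proof.* Put $\tau(x)=s(x)(e^\beta w(x))^{1/g}$, so that $\tau\le4\sigma$ on $T$. We first show that

$$
\mathbb P\big(X\in T,\ d(X)^g\le u\,\tau(X)^g\big)\le2u\qquad(0<u\le1).\tag{4}
$$

Fix $a$ and $\theta$. Call $\rho>0$ *admissible* if $x=y_a+\rho\theta$ lies in $T$ and $\rho^g\le u\tau(x)^g$. In that case $\rho\le4\sigma$ and

$$
v_g\rho^gf_g(x)\le ue^\beta W_a(\theta)/M.
$$

For $0<\rho'\le\rho$, we have $\rho-\rho'\le\rho\ln(\rho/\rho')$. Since $\sigma$ is small, (1) yields $f_g(y_a+\rho'\theta)\le f_g(x)(\rho/\rho')^{g/2}$. Consequently,

$$
\int_0^\rho gv_g\,(\rho')^{g-1}f_g(y_a+\rho'\theta)\,d\rho'\le2v_g\rho^gf_g(x)\le\frac{2ue^\beta W_a(\theta)}M.
$$

Take the supremum over admissible $\rho$, average over $\theta$, and sum over $a$. By integration in polar coordinates around each $y_a$, this proves (4).

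Integrating the tail bound (4) gives $\mathbb E[(g\ln(\tau/d))_+;\,T]\le2$. We may assume $\mathbb P(T)\ge1/2$. Since $\ln w\le0$, Jensen's inequality gives

$$
\ln\mathbb Ed^2\ge\ln\mathbb P(T)+\mathbb E[\ln d^2\mid T]\ge\ln\mathbb P(T)+\mathbb E[\ln s^2\mid T]+\frac2g\big(\beta+2\,\mathbb E\ln w-4\big).
$$

Finally, $\ln s(X)^2$ has variance $O(1/g)$ and $\mathbb P(T^c)\le e^{-cg}$. By Cauchy–Schwarz, conditioning on $T$ changes its mean by $O(1/g)$. Now apply (2). ∎

Taking $w=W_a=1$ and $\beta=0$ recovers the classical bound

$$
\Delta\ge(\ln g-C)/g\tag{5}
$$

for large $g$ and $n$. The next lemma adds the birthday term.

**Lemma 6 (Repeated levels).** *Let $g\ge n^{1/3}$ and $r\ge\ln\ln n$. Put $m=\min(g,\lfloor n^{2/3}\rfloor)$ and $p=\lfloor g/m\rfloor\binom m2$. Then, uniformly as $n\to\infty$,*

$$
\Delta\ge\frac{\ln g-C}g+(1-o(1))\frac{2p}{gn}.
$$

*Proof.* Choose $\lfloor g/m\rfloor$ disjoint runs of $m$ positions. Set $\lambda=\ln\ln n$ and $t=4\sigma\sqrt{8\lambda}$. Let $N(x)$ count the pairs $i<i'$ in a common run with $|x_i-x_{i'}|\le t$, and take $w=e^{-\lambda N}$. Since $n\sigma\le c_0/\ln n$,

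$$
-\mathbb E\ln w(X)\le2Ft\lambda p=o(p/n).
$$

List each grid with exactly $n$ entries, allowing repetitions. A codeword $y$ is specified by a grid and an index string $u\in[n]^g$. For every run, and every index occurring at least twice in that run, choose two positions of the run that carry it. This gives $\ell=\ell(u)$ disjoint pairs $(i,i')$.

Let $\Pi$ project onto the span of the corresponding differences of basis vectors $e_i-e_{i'}$. Then $\Pi y=0$. For $x=y+\rho\theta$ with $\rho\le4\sigma$,

$$
N(x)\ge\sum_{(i,i')}\Big(1-\frac{(x_i-x_{i'})^2}{t^2}\Big)=\ell-\frac{2\rho^2|\Pi\theta|^2}{t^2}\ge\ell-\frac{|\Pi\theta|^2}{4\lambda}.
$$

We may thus take $W(\theta)=\exp(-\lambda\ell+|\Pi\theta|^2/4)$. By (3), $\mathbb EW\le z^\ell$, where $z=\sqrt2e^{-\lambda}=o(1)$.

It remains to average over uniform $u$. Different runs are independent. Within a run, the occupancy numbers $N_1,\dots,N_n$ of the indices are negatively associated [15]. In particular, $\mathbb E\prod_a\phi(N_a)\le\prod_a\mathbb E\phi(N_a)$ for every nonnegative nonincreasing $\phi$. Apply this with $\phi(v)=z^{\mathbf 1\{v\ge2\}}$, and use $\mathbb P(N_a\ge2)\ge\binom m2n^{-2}(1-m/n)$. We obtain

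$$
\mathbb E_uz^{\ell(u)}\le e^{-\beta},\qquad\beta:=(1-z)(1-m/n)\,p/n\le g/4.
$$

Lemma 5 completes the proof. ∎

**Lemma 7 (Too little metadata).** *If $n$ is large, $g\ge n^{1/3}$ and $r\le2\ln\ln n$, then $\Delta\ge c\,\gamma\min(g,n^{2/3})/n$.*

*Proof.* Fix $k$ grids with risk $d^2$. To a grid $B$, associate the measure $q_B$ with density

$$
\frac{e^{-\psi_B(a)/2d^2}}{n\sqrt{2\pi}\,d}.
$$

Its total mass is at most 1. Let $J$ index the best grid for $X$, and let $w\ge1$ be bounded. The random variable $w(X)\prod_iq_{B_J}(X_i)/f_g(X)$ has mean at most $\sum_j\int w\,dq_{B_j}^{\otimes g}$. Applying Jensen's inequality to its logarithm gives

$$
\frac g2\ln\frac{d^2}{\sigma^2}\ge\mathbb E\ln w(X)-\max_j\ln\int w\,dq_{B_j}^{\otimes g}.\tag{6}
$$

In particular $d\ge\sigma$. We may assume $d\le2\sigma$, since the claimed bound is $o(1)$.

Set $t=\frac15d\sqrt{\ln n}$, $H=[3t,4t]$ and $\omega=\sqrt{\ln n}/n$. Fix one grid $B$, write $q=q_B$, and let $1-\kappa$ be the total mass of $q$. Call a level *crowded* if another level lies within $6t$ to its right. We use three estimates.

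- Every interval of length $t$ has $q$-mass at most $\omega$.
- The points farther than $t$ from $B$ have $q$-mass at most $e^{-t^2/2d^2}=n^{-1/50}$.
- The points whose nearest level is crowded have $q$-mass at most $\kappa n^{1/5}$.

For the last estimate, note that the rounding cell of a crowded level ends within $3t$ to its right. With $Z$ standard Normal, that level contributes at least $\frac1n\mathbb P(Z>3t/d)\ge n^{-6/5}$ to $\kappa$, while its cell has mass at most $1/n$.

Suppose that $a'-a\in H$ and both points are within $t$ of $B$. Their nearest levels then differ by an amount in $[t,6t]$, so the nearest level of $a$ is crowded. Hence

$$
I:=\int q(a+H)\,q(da)\le\omega\big(2n^{-1/50}+\kappa n^{1/5}\big).
$$

Put $m=\lfloor\min(g,n^{2/3})/2\rfloor$ and $A=n^{1/100}$. On $2m$ coordinates, define

$$
w_0(x)=\prod_{j=m+1}^{2m}\Big(1+A\,\mathbf 1\{x_j-x_i\in H\text{ for some }i\le m\}\Big).
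$$

Integrating over any one of the last $m$ coordinates gives a factor of at most $\exp\big(A\sum_{i\le m}q(x_i+H)\big)$. For large $n$ we have $2Am\omega n^{1/5}\le1$. Using $e^v\le1+2v$ on $[0,1]$, we get

$$
\int w_0\,dq^{\otimes2m}\le\Big(\int e^{Am\,q(a+H)}q(da)\Big)^m\le(1-\kappa+2AmI)^m\le\exp\big(4m^2\omega n^{-1/100}\big).\tag{7}
$$

Under the source, each indicator in $w_0$ has probability at least $cmt$. To see this, restrict to $X_j\in[0,1]$, and use $\min_{[-1,1]}f>0$ and $mt\to0$. Thus

$$
\mathbb E\ln w_0\ge cm^2t\ln n.
$$

Since $d\ge\sigma\ge c_0/(n\ln^2n)$, the exponent in (7) is negligible compared with this quantity.

Apply (6) with $w$ the product of copies of $w_0$ over $\lfloor g/(2m)\rfloor\ge g/(4m)$ disjoint runs. Each unused coordinate contributes a factor of at most 1 to the integral. We conclude that $\ln(d^2/\sigma^2)\ge cmt\ln n\ge c\gamma m/n$. ∎

### B.3 Analysis of Separated Random Grids

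**Lemma 8.** *If $n^{1/3}\le g\le n^{2/3}$ and $\gamma\le1$, then, uniformly as $n\to\infty$,*

$$
\Delta\le\frac{\ln g+C}g+\big(1+o(1)+C\gamma\big)\frac gn.
$$

*Proof.* We use the notation of Section 4.1. Note that $nt=64c_0\gamma/\ln n\to0$, so $\mu/n\to\infty$.

**Candidates.** Each candidate is uniform on its cell. Candidates whose indices differ pairwise by at least 3 are jointly independent. Since $\Psi'\le3/4$ and consecutive arguments of $\Psi$ differ by at most 1, consecutive candidates are at least $t/4$ apart.

**Kept cells.** The number $N$ of marked cells has mean $\mu$ and variance at most $\mu$. For $\mu\ge3n$, Chebyshev's inequality gives $\mathbb E(n-N)_+\le1$.

Fix distinct cells $j_1,\dots,j_g$, and let $N'$ count the other marked cells. Given $N'$, and given that the fixed cells are marked, they are all kept with probability at least $(n)_g/\max(N'+g,n)^g$. The variable $N'$ is independent of their marks. Since $N'\le N$, we have $\mathbb E\max(N'+g,n)\le\mu+g+1$. Jensen's inequality now gives

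$$
\mathbb P(j_1,\dots,j_g\text{ are kept})\ge(n)_g\,e^{-g(g+1)Ft}\prod_i\pi_{j_i}.\tag{8}
$$

**Spreading a block.** Given $x$, sort its coordinates and set

$$
x'_{(1)}=x_{(1)},\qquad x'_{(i)}=\max\big(x_{(i)},\,x'_{(i-1)}+4t\big).
$$

Undo the sorting to obtain $x'$, and put $\delta_i=x_i'-x_i\in[0,4gt]$.

If $\delta_i>0$, unrolling the recursion gives an $l\ge1$ such that $\delta_i\le4tl$ and at least $l$ other coordinates lie in $[x_i-4tl,x_i]$. For a random block, the latter event has probability at most $\binom gl(4Ftl)^l\le(4eFgt)^l$. Summing over $l$,

$$
\mathbb E(\delta_i^2+t\delta_i)\le Cgt^3\le C\sigma^2\gamma g/n.\tag{9}
$$

**One random grid.** Fix $x\in T$ and $\rho\le4\sigma$, and let

$$
A_\rho:=\{y:\ \|y-x'\|\le\rho,\ \ |y_i-x_i'|<t/8\text{ for all }i\}.
$$

By (3) with $\ell=1$, we have $\mathbb P(\max_i|\theta_i|\ge2\sqrt{\ln n})\le\sqrt2g/n\le1/2$. Since $t/8\ge2\rho\sqrt{\ln n}$, it follows that $\operatorname{vol}A_\rho\ge\frac12v_g\rho^g$.

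Because candidates are separated, $A_\rho$ contains at most one tuple of candidates. We may therefore add the probabilities that individual tuples are kept and lie in $A_\rho$.

If a product of cells meets $A_\rho$, its indices differ pairwise by at least 3, so its tuple of candidates is uniform on it. All its points are within $6gt$ of $x$ in each coordinate. By (1), its average density $t^{-g}\prod_i\pi_{j_i}$ is at least $f_g(x)e^{-Cg^2t}$. Together with (8), this gives

$$
\mathbb P(B^g\cap A_\rho\ne\emptyset)\ge\tfrac12(n)_g\,e^{-Cg^2t}f_g(x)\,v_g\rho^g.
$$

**The family.** Draw $\lfloor k/2\rfloor\ge k/3$ independent grids. Let $\rho^*$ be the least $\rho$ for which one of them has a codeword in $A_\rho$, with $\rho^*=\infty$ if there is none. For $x\in T$ and $\rho\le4\sigma$,

$$
\mathbb P(\rho^*>\rho)\le e^{-(\rho/\tau(x))^g},\qquad\tau(x):=s(x)\Big(6e^{Cg^2t}\frac{n^g}{(n)_g}\Big)^{1/g}.
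$$

We have $\ln(n^g/(n)_g)\sim g^2/(2n)$ and $t=o(1/n)$. Hence $\tau\le3\sigma$ on $T$ for large $n$, and by (2),

$$
\mathbb E\tau(X)^2=\sigma^2\exp\Big(\frac{\ln g+O(1)}g+(1+o(1))\frac gn\Big).\tag{10}
$$

Let $S=\{X\in T,\ \rho^*\le4\sigma\}$. On $S$, the loss is at most $(\rho^*)^2+\frac1g\sum_i(\delta_i^2+t\delta_i/4)$. Integrating the tail bound gives

$$
\mathbb E[(\rho^*)^2;S]\le\Gamma(1+2/g)\,\mathbb E\tau^2\le\mathbb E\tau^2.
$$

The complement of $S$ has probability at most $e^{-cg}+e^{-(4/3)^g}$. There we use Lemma 4 with $K=k/2$. The variable $\Lambda(X)$ is bounded in $L^{(2+2\eta)/(2+\eta)}$, uniformly in $g$. By Hölder's inequality, this part contributes at most $Cn^2\sigma^2e^{-cg}=o(\sigma^2/g)$.

Combining these estimates with (9) and (10) bounds the average risk of the random family as claimed. Some realization has at most the average risk. ∎

### B.4 Proof of Theorem 1

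Let $n$ be large. We first exclude very small and very large groups.

If $g<n^{1/3}$, take a Cartesian power of the codebook whose dimension $g'$ lies in $[n^{1/3},2n^{1/3}]$. This changes neither the risk nor $\sigma$. Lemma 5 with $w=1$ gives $\Delta\ge(\ln g'-C)/g'\ge n^{-1/3}$.

If $g>n^{2/3}$, then $\Delta\ge n^{-1/3}/3$. When $r\ge\ln\ln n$, this follows from Lemma 6, since $2p/(gn)\ge(m-1)/(2n)$. Otherwise it follows from Lemma 7, since $\gamma\ge\sqrt{\ln n}$.

In both ranges, $\Delta/\varepsilon_n\to\infty$. For $n^{1/3}\le g\le n^{2/3}$, we claim that, uniformly in $k$,

$$
\Delta\ge(1-o(1))\Big(\frac{\ln g}g+\frac gn\Big).\tag{11}
$$

For $r\ge\ln\ln n$, this is Lemma 6. For smaller $r$, Lemma 7 gives $\Delta\ge Kg/n$ with $K=c\sqrt{\ln n}$. Averaging this bound and (5), with weights $1/K$ and $1-1/K$, proves (11).

Part (b) follows from (11) and Lemma 8, because its hypothesis on $r$ says that $\gamma\to0$.

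If $n^{1/3}\le g<\sqrt n$, then $(\ln g)/g\ge(\ln n)/(2\sqrt n)$, so again $\Delta/\varepsilon_n\to\infty$. If $g=\alpha g_n\ge\sqrt n$, then

$$
\frac{\ln g}g+\frac gn\ge\frac{\ln n}{2g}+\frac gn=\frac{\alpha+\alpha^{-1}}2\,\varepsilon_n.
$$

This proves (a), and shows that $\Delta\sim\varepsilon_n$ forces $\alpha\to1$. In that case $g/n\sim\varepsilon_n/2$, so Lemma 7 gives $\gamma=O(1)$ whenever $r\le2\ln\ln n$. For larger $r$, we have $\gamma\le1$ by definition. Thus $r\ge\frac32\ln\ln n-O(1)$, which proves (c). ∎

### B.5 Proof of Theorem 2

Here constants may also depend on the fixed integers $n$ and $g$.

If $g>n$, two coordinates must be rounded to the same level. Hence $L_B(x)\ge\min_{i\ne j}(x_i-x_j)^2/(2g)$ for every $B$, and this bound has positive expectation. From now on, assume $g\le n$.

**Lower bound.** Let $A\subset\mathbb R^g$ be a compact set of positive volume that avoids all hyperplanes $\{x_i=x_j\}$. Choose a finite net of $A$ so fine that each point of $A$ is closer to the net than to these hyperplanes.

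Any $k$ grids have at most $k(n)_g$ codewords with distinct coordinates. Replacing all their other codewords by the net does not increase the loss on $A$. Zador's theorem, applied to the law of $X$ conditioned on $A$, gives

$$
\liminf_{k\to\infty}\,(k(n)_g)^{2/g}R^\star_{n,g,k}\ge G_g\,\|f_g\mathbf 1_A\|_{g/(g+2)}.
$$

Let $A$ increase to the complement of the hyperplanes. The right side tends to $G_g(\int f^{g/(g+2)})^{g+2}$.

**Upper bound: the boxes.** Fix a small $\epsilon>0$. Choose $K$ so that

$$
\mathbb E\big[\Lambda(X);\,X\notin[-K,K]^g\big]\le\epsilon^{1+2/g}.
$$

Put $Z_K=\int_{-K}^Kf^{g/(g+2)}$ and $\lambda=f^{g/(g+2)}/Z_K$. Partition $[-K,K]$ into consecutive intervals $I_1,\dots,I_N$ of $\lambda$-mass $1/N$. Their lengths are $\Theta(1/N)$, with constants depending on $K$.

For $e=\{i_1<\dots<i_g\}$, let $I_e=I_{i_1}\times\dots\times I_{i_g}$. Divide every interval into $q$ equal parts, and call their midpoints *sites*. Label the sites of each interval in order by $\mathbb Z_q$. A subset of $\mathbb Z_q^g$ then defines a codebook in $I_e$.

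**Local codebooks.** We claim that there are $m$ and $q$, independent of $N$, and $m$-element sets $S_e\subset\mathbb Z_q^g$ with the following property. Every translate $S_e+v$ quantizes the uniform law on $I_e$ with MSE at most

$$
(1+\epsilon)\,G_g\,\big(\operatorname{vol}(I_e)/m\big)^{2/g}.\tag{12}
$$

Rescale $I_e$ to unit volume. Its sides $a_i$ then lie in a fixed compact subset of $(0,\infty)$. By Zador's theorem, some $m_0$-point codebook inside the unit cube has MSE at most $(1+\epsilon/2)G_gm_0^{-2/g}$.

Cut side $i$ into $\lfloor a_i(m/m_0)^{1/g}\rfloor$ equal parts, and put an affine copy of this codebook in every resulting tile. This uses at most $m$ points. As $m\to\infty$, all tile sides are $(1+o(1))(m_0/m)^{1/g}$.

After any cyclic translation of the box, all but an $o(1)$ fraction of its volume lies in uncut tiles. The rest is within $O(m^{-1/g})$ of a codeword. The MSE is therefore at most $(1+\epsilon/2+o(1))G_gm^{-2/g}$, uniformly over boxes and translations.

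Fix $m$ large, then take $q$ large and round all coordinates to sites. Rounding moves each point by $O(1/q)$ and commutes with translations by $\mathbb Z_q^g$. Adding points until there are exactly $m$ proves the claim.

**Grouping codewords into grids.** Choose independent uniform shifts $v_e\in\mathbb Z_q^g$, and regard each point of $S_e+v_e$ as a $g$-set of sites. Call these $m\binom Ng$ sets *words*. A *clique* is an $n$-set of sites, from distinct intervals, all of whose $g$-subsets are words. We show that, for some choice of shifts, all words can be covered by

$$
(1+o(1))\,m\binom Ng\Big/\binom ng=(1+o(1))\,\frac{mN^g}{(n)_g}\tag{13}
$$

cliques as $N\to\infty$. This is immediate if $n=g$, so let $n>g$.

For a $g$-set $a$ of sites from distinct intervals, let $\deg(a)$ count the $n$-sets from distinct intervals that contain $a$ and whose other $g$-subsets are all words. Each such subset is a word with probability $m/q^g$, and different subsets of one $n$-set depend on different shifts. Hence

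$$
\mathbb E\deg(a)=\binom{N-g}{n-g}q^{n-g}(m/q^g)^{\binom ng-1}=:D=\Theta(N^{n-g}).
$$

The shift of the box containing $a$ does not affect $\deg(a)$. For $1\le j\le n-g$, there are $O(N^j)$ boxes using exactly $j$ intervals not met by $a$. Changing the shift of one of them changes $\deg(a)$ by $O(N^{n-g-j})$. No other shift matters. The squared changes therefore sum to $O(N^{2(n-g)-1})$, and the bounded differences inequality [16] gives

$$
\mathbb P\big(|\deg(a)-D|>N^{n-g-1/3}\big)\le2e^{-\Omega(N^{1/3})}.
$$

By a union bound over the $O(N^g)$ sets $a$, there are shifts for which every word lies in $(1+o(1))D$ cliques. Two distinct words span at least $g+1$ sites, so they lie in $O(N^{n-g-1})=o(D)$ common cliques.

We now use Pippenger's covering theorem [13]: *for fixed $u\ge2$, if a sequence of $u$-uniform hypergraphs on $V$ vertices has all degrees $(1+o(1))D$ and all pair degrees $o(D)$, then the vertices can be covered by $(1+o(1))V/u$ edges.* Taking words as vertices, cliques as edges, and $u=\binom ng$ proves (13).

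**The risk.** Given $k$, choose $N$ with $mN^g\sim(1-2\epsilon)k(n)_g$. Use the cliques in (13) as grids, together with at most $\epsilon k$ grids from Lemma 4. For large $k$, there are at most $k$ grids in total.

Suppose the coordinates of $x$ lie in distinct intervals. After sorting, $x$ lies in some $I_e$. Every word of that box is contained in one of our grids, and $L_B$ is invariant under permutations of coordinates. So the loss at $x$ is at most that of the local codebook at the sorted block.

On each box, $f_g$ is constant up to a factor $1+o(1)$, and the volume is $(1+o(1))N^{-g}/\prod_i\lambda(x_i)$. By (12), these blocks contribute at most

$$
(1+\epsilon+o(1))\,G_g\,(mN^g)^{-2/g}\Big(\int_{-K}^Kf\lambda^{-2/g}\Big)^g=(1+\epsilon+o(1))\,G_g\,Z_K^{\,g+2}\,(mN^g)^{-2/g}.
$$

The remaining blocks either leave $[-K,K]^g$ or have two coordinates in one interval. The latter event has probability $o(1)$. By Lemma 4 and the choice of $K$, these blocks contribute at most $(C\epsilon+o(1))k^{-2/g}$. Letting $k\to\infty$ and then $\epsilon\to0$ matches the lower bound. ∎
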